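# The Mixing Time of Transition Path Sampling: A Spectral and Freidlin–Wentzell Analysis for Overdamped Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational methods for rare events, including Doob's Lagrangian, need a good initial transition path, and the guarantee recently proposed for that step presupposes the committor. We give conditions under which such a path can be sampled efficiently without it. For reversible overdamped Langevin dynamics with Lipschitz force and Lipschitz committor, we bound the mixing time of standard two-way shooting, started from a straight line. The bound is polynomial in the dimension, the length and energy of the line in thermal units, the Lipschitz constants, and the inverses of two spectral gaps. One gap excludes long-lived intermediates. The other, a gap for the curl of vector fields, excludes competing channels. Both are bounded below uniformly in the dimension $d$ for a class of non-Gaussian landscapes at any temperature. They are also bounded below, at temperatures $\epsilon\lesssim d^{-3}$, for uniformly nondegenerate landscapes with no intermediate minimum and one index-one saddle. There, $O(\epsilon^{-3})$ shots suffice. With several channels, no intermediate minimum and $d$ fixed, we determine the exact Arrhenius exponent of the mixing time. For two channels it is the Freidlin–Wentzell quasipotential from the higher saddle to the lower one, along paths that avoid both states.

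## 1 Introduction

A transition between metastable states $A$ and $B$ is quick, but the wait for it is exponential in the inverse temperature. Rare-event methods aim to produce the transition without the wait. Doob's Lagrangian (DL) does so by minimizing an action over controlled diffusions (Du et al., 2024). Anonymous (2027) observe that this optimization fails from a linear interpolation, and they ask which initialization guarantees convergence. Their proposal is to start from the committor, under a spectral assumption called *no path metastability*. This leaves a basic question open, because the committor already encodes the transition path ensemble and is itself the solution of a high-dimensional PDE.

*Without path metastability, can transition paths be sampled in polynomial time from the force and a straight line alone? With it, how slow is sampling?*

We answer both questions for the classical shooting algorithm of transition path sampling (TPS), for reversible overdamped dynamics. This requires a new definition of path metastability, because the spectral gap used by Anonymous (2027) does not detect competing channels.

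**Contributions.** Throughout, the force and the committor are Lipschitz.

- **Reduction to configuration space.** Shooting satisfies a Poincaré inequality on path space, controlled by that of the density of successful shooting points (Theorem 3.1).
- **A criterion for no path metastability.** The latter inequality follows from a Dirichlet gap and a curl gap, with no loss in the dimension (Theorem 3.2).
- **Polynomial mixing.** Given these gaps, shooting from a straight line samples the ensemble at polynomial cost (Theorem 3.3). We verify the gaps for two classes of landscapes (Propositions 3.1 and 3.2).
- **An Arrhenius law for competing channels.** In fixed dimension and without intermediate minima, the exponent of the mixing time is an explicit minimax of quasipotentials between the channels' saddles (Theorem 3.4).

## 2 Related Work

**Transition path sampling.** Shooting is due to Dellago et al. (1998); see Bolhuis et al. (2002). Hummer (2004) expressed the success probability of a shot through the committor. Detailed balance is well understood (Falkner et al., 2024), whereas efficiency and channel switching have mainly been studied numerically (van Erp, 2007; Häupl et al., 2026; Negedly et al., 2026). Other path-space samplers have convergence bounds independent of the time grid (Hairer et al., 2014; Bou-Rabee & Eberle, 2021), but these are not polynomial in the barrier height. We know of no earlier polynomial mixing bound, or sharp mixing exponent, for shooting.

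**Committors and controlled diffusions.** Transition path theory (E & Vanden-Eijnden, 2006; Lu & Nolen, 2015) identifies reactive paths with the Doob transform by the committor. This underlies many learned samplers (Mitchell & Rotskoff, 2024; Singh & Limmer, 2024; Du et al., 2026). Here the committor appears only in the analysis.

**Witten Laplacians.** Small eigenvalues on one-forms count index-one saddles (Witten, 1982; Helffer & Sjöstrand, 1985; Helffer & Nier, 2006). Tănase-Nicola & Kurchan (2004) interpreted the divergence-free ones as loops and subdominant routes, which is the physical idea behind our curl gap. Pathiraja & Parpas (2026) use the same operator to sample multimodal densities. Our contribution is its quantitative link to the shooting chain.

We also use several standard tools: weak Poincaré inequalities (Röckner & Wang, 2001), harmonic localization (Simon, 1983), weighted energy estimates (Agmon, 1982), comparison of form spectra (Dodziuk, 1982), minimax path arguments (Holley et al., 1989), and Girsanov discretization bounds (Dalalyan, 2017).

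## 3 Theory

We first reduce the shooting chain to a diffusion in configuration space and then estimate the gap of that diffusion. Appendix A contains the proofs. Unless stated otherwise, $C$ denotes a universal constant.

### 3.1 Background and notation

**Stochastic system.** Consider
$$dX_t=-\nabla U(X_t)\,dt+\sqrt{2\epsilon}\,dW_t,\qquad \mathcal L=\epsilon\Delta-\nabla U\cdot\nabla,$$
on $\mathbb R^d$. The potential is smooth, $\|\nabla^2U\|\le K$, and $\rho=e^{-U/\epsilon}/\mathcal Z$ is a probability density. The states $A,B$ are closures of smooth open sets at positive distance, and $\Omega=\mathbb R^d\setminus(A\cup B)$ is connected.

Norms, inner products and $H^1_0$ refer to $L^2(\Omega,\rho)$. We write $p_t(x,dy)$ for the kernel of $X$ killed on $A\cup B$. The committor is $q(x)=\mathbb P_x(X\text{ hits }B\text{ before }A)$. Set
$$a=q(1-q),\qquad s=\sin\pi q,\qquad\text{so that}\qquad \pi a\le s\le4a .$$

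**Assumption 3.1 (Regularity).** *There is a finite $\Lambda\ge\max(K,\ \epsilon\sup|\nabla q|^2)$, and the Dirichlet gap*
$$\delta=\inf_{f\in H_0^1}\epsilon\|\nabla f\|^2/\|f\|^2$$
*is positive.*

This assumption is in force throughout. A value of $\Lambda$ can be found without knowing $q$.

**Lemma 3.1 (Lipschitz bound).** *Let $\operatorname{dist}(A,B)\ge r$ and $G\ge0$. Suppose that each of the functions $\varphi=\operatorname{dist}(\cdot,A)$ and $\varphi=\operatorname{dist}(\cdot,B)$ is $C^2$ with $\mathcal L\varphi\le G$ on $\{0<\varphi<r\}$. Then one may take $\Lambda=K+\epsilon(G/\epsilon+1/r)^2$.*

**Transition path ensemble.** A reactive path $\omega:[0,T]\to\overline\Omega$ is a segment of the stationary process from a last exit of $A$ to the next entrance into $B$. Let $\nu$ be the mean number of such segments per unit time, $\mathbb Q$ their law, and $\mathbb E$ the corresponding expectation. The duration $T=T(\omega)$ is random. We also write
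$$\ell(\omega)=\int_0^Ta(\omega_t)\,dt\le T/4 .$$

**Shooting.** A *shot* from $x$ runs two independent copies of $X$ from $x$ until they reach $A\cup B$. It succeeds if they end in different states, which has probability $2a(x)$. Reversing the copy that ends in $A$ and appending the other gives a reactive path, whose law we call $\mathbb Q^x$.

Let $y:[0,1]\to\mathbb R^d$ be any constant-speed curve of length $D$ from $A$ to $B$, for instance a straight line. Let $p$ be the density of $y_S+\sigma\xi$, where $S$ is uniform, $\xi$ is standard Gaussian, and $\sigma^2=\epsilon/(128d\Lambda)$.

> **Algorithm 1 (Two-way shooting).**
> *Stage 1.* Shoot from independent points drawn from $p$ until a shot succeeds, at most $N_0$ times. Call the result $\omega$.
> *Stage 2.* Repeat $N$ times: shoot from $\omega_t$, with $t$ uniform in $[0,T(\omega)]$. If this yields a reactive path $\omega'$, replace $\omega$ by $\omega'$ with probability $\min(1,T(\omega)/T(\omega'))$.

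Stage 2 is the usual flexible-length TPS chain.

### 3.2 A Poincaré inequality on path space

Let $\kappa$ be the largest constant such that
$$\kappa\inf_{k\in\mathbb R}\int(f-k)^2s^2\rho\le\epsilon\int|\nabla f|^2s^2\rho\qquad\text{for all }f\in C_c^\infty(\Omega).$$
The weight $s^2\rho$ is comparable to $a^2\rho$, which is proportional to the density of points on reactive paths times the success probability of a shot. For a bounded path functional $F$, define
$$\mathcal J(F)=\frac2\nu\int a^2\rho\,\operatorname{Var}_{\mathbb Q^x}(F)\,dx .$$
This is the Dirichlet form of shooting, apart from a factor involving path durations.

**Theorem 3.1 (Path-space Poincaré inequality).** *For every bounded $F$,*
$$\inf_{k\in\mathbb R}\mathbb E\big[\ell\,(F-k)^2\big]\le\Big(10+87\,\frac\Lambda\kappa\Big)\mathcal J(F).$$

### 3.3 Path metastability and the curl gap

The constant $\kappa$ involves the unknown committor. We bound it by quantities that do not. For a vector field $w$, write $|dw|^2=\sum_{i<j}(\partial_iw_j-\partial_jw_i)^2$. Let $\mathcal G$ be the space of gradients of $H^1$ functions that are constant on $A$ and constant on $B$.

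**Definition 3.1 (Curl gap).** *The curl gap $\gamma\in[0,\infty]$ is the largest constant such that*
$$\gamma\operatorname{dist}(w,\mathcal G)^2\le\epsilon\|dw\|^2\qquad\text{for all }w\in C_c^\infty(\Omega;\mathbb R^d).$$

To see why $\gamma$ detects channels, take a field equal to $\nabla q$ in one channel and to $-\nabla q$ in another. Its curl lives on the ridge between them, where $\rho$ is tiny. Yet it is far from every gradient.

**Theorem 3.2 (Two gaps control the shooting points).**
$$\kappa\ \ge\ \frac{\delta}{2+4\pi^2\Lambda/\gamma}.$$

### 3.4 Polynomial mixing from a straight line

Let $E_0=\log\sup(p/\rho)$, which measures the energy of the initial curve in thermal units. For example, suppose that $U(0)=0$, $\nabla U(0)=0$, $U(x)\ge\alpha|x|^2/2-U_-$ and $|y|\le R$. Then
$$E_0\le\frac{KR^2+U_-}{\epsilon}+\frac d2\log\frac{128d\Lambda}\alpha. \tag{1}$$

**Theorem 3.3 (Mixing time).** *Suppose that Assumption 3.1 holds, $\kappa>0$ and $E_0<\infty$. For $\eta\in(0,\frac12)$ put*
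$$\Theta=d+E_0+\log\frac{\Lambda D^2}{\epsilon}+\log\Big(2+\frac\Lambda\delta+\frac\Lambda\kappa\Big)+\log\frac1\eta .$$

*(i) The output of Algorithm 1 is within $\eta$ of $\mathbb Q$ in total variation for*
$$N_0=\Big\lceil22D\sqrt{\Lambda/\epsilon}\,\log\frac{10}\eta\Big\rceil,\qquad N=\Big\lceil C\,\Theta^3\,\frac\Lambda\delta\Big(1+\frac\Lambda\kappa\Big)\Big\rceil .$$
*By Theorem 3.2, $N=O\big(\Theta^3(\Lambda/\delta)^2(1+\Lambda/\gamma)\big)$.*

*(ii) With continuously interpolated Euler–Maruyama trajectories, error $2\eta$ is achieved with $O\big((N_0+N)^3(\Lambda/\delta)^2\Theta^3\eta^{-2}\big)$ evaluations of $\nabla U$.*

Part (ii) counts only force evaluations. Generating Brownian paths and detecting entrance into $A\cup B$ are treated as free.

### 3.5 Landscapes without path metastability

The first class has a hidden reaction coordinate and an anharmonic bath. It places no restriction on temperature or dimension.

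**Proposition 3.1 (Arbitrary temperature).** *Let $\rho_0\propto e^{-(V_1(x_1)+V_2(x'))/\epsilon}$, with $V_1''\le-\alpha$ on $[-1,1]$ and $\nabla^2V_2\succeq\alpha I$, where $\alpha>0$. Let $\Psi$ be a smooth diffeomorphism sending $A,B$ to $\{x_1\le-1\},\{x_1\ge1\}$, with $\Psi$ and $\Psi^{-1}$ both $L$-Lipschitz. Suppose the image of $\rho$ under $\Psi$ lies between $\rho_0/b$ and $b\rho_0$. Then*
$$\delta\ge\frac{\alpha}{b^2L^2},\qquad \gamma\ge\frac{\alpha}{b^2L^6}.$$

The second class constrains the critical points and allows any channel shape.

**Assumption 3.2 (Nondegenerate landscape without intermediates).** *We have $d\ge2$, and the following hold for constants $\alpha,r,K>0$.*

1. *$\nabla^2U$ is bounded by $K$ and $K$-Lipschitz in operator norm. Also $U(0)=0$, $\nabla U(0)=0$ and $U(x)\ge\alpha|x|^2/2-K$.*
2. *$A,B\subset\{|x|\le K\}$ are balls of radius $r$ at distance at least $r$. On their boundaries the radial derivative of $U$ is at least $\alpha$.*
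3. *The set $\mathcal C$ of critical points in $\Omega$ is finite. Its points are at distance at least $r$ from each other and from $\partial\Omega$, and $|\nabla U|\ge\alpha\min(r,\operatorname{dist}(\cdot,\mathcal C))$ on $\Omega$.*
4. *At each point of $\mathcal C$, all Hessian eigenvalues have modulus at least $\alpha$, and at least one is negative.*

**Proposition 3.2 (Low temperature).** *Under Assumption 3.2 there are $c_0,C_0>0$, depending only on $\alpha,r,K$, such that the following holds for $\epsilon\le c_0d^{-3}$. Assumption 3.1 is satisfied with $\Lambda\le C_0$ and $\delta\ge\alpha/2$. If $\mathcal C$ contains exactly one saddle of index one, then $\gamma\ge\alpha/2$.*

**Corollary 3.1.** *Suppose that Assumption 3.2 holds, there is one index-one saddle, and $\epsilon\le c_0d^{-3}$. Started from a straight line, Algorithm 1 samples $\mathbb Q$ to accuracy $\eta$ in $O\big((\epsilon^{-1}+\log\eta^{-1})^3\big)$ shots. The implied constant depends only on $\alpha,r,K$.*

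This follows from Theorem 3.3, Proposition 3.2 and (1).

### 3.6 Competing channels and the quasipotential

Now fix $d$ and $U$ satisfying Assumption 3.2. Let $z_1,\dots,z_m$ be the index-one saddles in $\Omega$, with heights $U_j=U(z_j)$, where $U_1$ is the smallest. Call $z_j$ a *channel* if one branch of its unstable manifold runs through $\Omega$ into $A$ and the other into $B$.

Let $\mathsf d(x,y)=\inf\int|\nabla U(\phi)|\,|d\phi|$, taken over curves in $\Omega$ from $x$ to $y$. Minimizing the Freidlin–Wentzell action $\frac14\int|\dot\phi+\nabla U(\phi)|^2dt$ over such curves and all transit times gives
$$V_\Omega(x,y)=\tfrac12\big(\mathsf d(x,y)+U(y)-U(x)\big).$$
The numbers $E_{ij}=U_i+V_\Omega(z_i,z_j)$ are symmetric in $i,j$. Define
$$c_*=\max_j\Big(\min_{j=i_0,i_1,\dots,i_n=1}\ \max_{1\le l\le n}E_{i_{l-1}i_l}-U_j\Big),$$
where $n\ge1$ and repeated indices are allowed.

Let $N_M(\epsilon)$ be the least $N\ge1$ such that $N$ steps of Stage 2 bring every initial law of $\mathbb Q$-density at most $e^{M/\epsilon}$ within total variation $\frac14$ of $\mathbb Q$.

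**Theorem 3.4 (Arrhenius law for shooting).** *Fix a landscape satisfying Assumption 3.2 in which every index-one saddle in $\Omega$ is a channel. For every sufficiently large $M$,*
$$\lim_{\epsilon\to0}\epsilon\log N_M(\epsilon)=c_* .$$
*In particular, $c_*=0$ for one channel, and $c_*=V_\Omega(z_2,z_1)$ for two.*

## 4 Consequences for the Doob's Lagrangian algorithm

**Initialization and transit time.** The algorithm of Anonymous (2027) fits its mean path to a reactive trajectory and takes its initial transit time from that trajectory. Theorem 3.3 supplies both, with the correct joint law up to error $\eta$, and no committor is trained. We make no claim about the subsequent neural optimization.

**The spectral assumption.** Assumption 3.1 of that paper identifies a unique instanton with $\delta$ being of order one, and expects $\delta$ to be exponentially small when channels compete. Proposition 3.2 shows that, without intermediate minima, $\delta\ge\alpha/2$ for any number of channels.

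Even the two conditions together do not exclude path metastability. Take a symmetric two-channel landscape and raise one saddle slightly. The instanton becomes unique and $\delta$ stays of order one, yet $c_*=\frac12(\mathsf d(z_1,z_2)-U_2+U_1)>0$.

**Fixed horizons.** One sample of $\mathbb Q$ also gives a proposal for the Doob bridge at any horizon $\mathsf T$. Extend $\omega\sim\mathbb Q$ backward from its start and forward from its end by independent copies of $X$. Place its start at a uniform time in $[0,\mathsf T]$. Let $n$ count the reactive segments that start in this window.

**Proposition 4.1.** *Accept with probability $\mathbf 1\{X_0\in A,X_{\mathsf T}\in B\}/n$. The accepted trajectory has the law of the stationary process conditioned on $X_0\in A$ and $X_{\mathsf T}\in B$. The acceptance probability is $\mathbb P_\rho(X_0\in A,X_{\mathsf T}\in B)/(\nu\mathsf T)$.*

## 5 Conclusion

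For reversible overdamped dynamics with Lipschitz force and committor, two spectral gaps suffice for shooting to turn a straight line into a correctly distributed transition path in polynomial time. In the low-temperature landscapes of Theorem 3.4, the delay caused by competing channels is exactly a quasipotential barrier between saddles. We have not optimized the polynomial exponents or the threshold $\epsilon\lesssim d^{-3}$. Underdamped and irreversible dynamics remain open, since our proofs use the symmetry and ellipticity of the generator.

## A Theoretical Supplements

### A.1 Preliminaries

**Marked paths.** Given $X_0=x$, the past and future of the stationary process are independent copies of $X$. Campbell's formula for the stationary point process of reactive segments therefore gives, for $\Upsilon\ge0$,
$$\nu\,\mathbb E\int_0^T\Upsilon(\omega,t)\,dt=\int a\rho\;\mathbb E_{\mathbb Q^x}[\Upsilon(\omega,t_x)]\,dx, \tag{2}$$
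where $t_x$ is the time at which the two halves are joined. The Markov property of the forward half then yields
$$\nu\,\mathbb E\int_0^{(T-t)_+}\Upsilon(\omega_r,\omega_{r+t})\,dr=\iint\rho(x)(1-q(x))\,p_t(x,dy)\,q(y)\,\Upsilon(x,y)\,dx. \tag{3}$$

**Lemma A.1.** *For $z,t>0$,*
$$\mathbb Q(\ell<z)\le4e^{-1/(350\Lambda z)},\qquad \nu\,\mathbb E[T;T>2t]\le2e^{-\delta t},\qquad \frac\delta4\Big(\int a\rho\Big)^2\le\nu\le C\Lambda .$$

*Proof.* By (2), after almost every fixed positive time, a reactive path evolves as $X$ conditioned to reach $B$ first. By the strong Markov property, this also holds after its first visit to $\{q=\frac12\}$. There the conditioning event has probability $\frac12$.

The stopped martingale $q(X)$ has quadratic variation at most $2\Lambda t$. Under the conditioning, it therefore leaves $(\frac14,\frac34)$ within time $t$ with probability at most $4e^{-1/(64\Lambda t)}$. Otherwise $\ell\ge3t/16$. This proves the first bound, conditionally on the past.

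The conditional bound also applies to the intensity measure of the segments before we know it is finite. It shows that at least half of this measure has $\ell\ge1/(C\Lambda)$. By (2), the integral of $\ell$ is $\int a^2\rho\le1$. Hence $\nu\le C\Lambda$.

By (3), $\nu\mathbb E(T-t)_+=\langle1-q,p_tq\rangle\le e^{-\delta t}$, which gives the second bound. It also gives $\bar a:=\int a\rho=\nu\mathbb ET\le\nu t+e^{-\delta t}$. Taking $t=2/(\delta\bar a)$ yields the lower bound on $\nu$. □

**A Schrödinger operator.** Let $\bar s=\cos\pi q$. Since $\mathcal Lq=0$, both $s$ and $\bar s$ solve $\mathcal Lu=-\pi^2\epsilon|\nabla q|^2u$. Let $\mathsf H$ be the self-adjoint operator of the form
$$\mathfrak h(u)=\epsilon\int\big(|\nabla u|^2-\pi^2|\nabla q|^2u^2\big)\rho,\qquad u\in H^1_0 .$$
For bounded Lipschitz $f$ and for $g\in C_c^\infty(\Omega)$, integration by parts gives
$$\mathfrak h(fs)=\epsilon\int|\nabla f|^2s^2\rho,\qquad \mathfrak h(g\bar s)=\epsilon\int|\nabla g|^2\bar s^2\rho. \tag{4}$$
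Every $u\in C_c^\infty(\Omega)$ has the form $fs$. By density, $\mathsf H\ge0$, $\mathsf Hs=0$, and $\mathsf H\ge\kappa$ on $s^\perp$. The identity $\mathfrak h(s)=0$ also shows that $\delta\le\pi^2\Lambda$.

By the Feynman–Kac formula, the kernel $k_t$ of $e^{-t\mathsf H}$ satisfies $p_t\le k_t\le e^{\pi^2\Lambda t}p_t$. Since $e^{-t\mathsf H}s=s$, for bounded $g$ we have
$$\langle gs,(1-e^{-t\mathsf H})gs\rangle=\frac12\iint\rho(x)k_t(x,dy)\,s(x)s(y)\,(g(x)-g(y))^2dx. \tag{5}$$

**Moments of the force.** We recall a standard estimate. For $\theta\in\mathbb R^d$,
$$1=\int\rho(x-\theta)\,dx\ge\int e^{(\theta\cdot\nabla U-K|\theta|^2/2)/\epsilon}\rho .$$
Multiply by $e^{K|\theta|^2/2\epsilon}$ and average over $\theta\sim\mathcal N(0,\frac\epsilon{2K}I)$. This gives
$$\int_{\mathbb R^d}e^{|\nabla U|^2/(4K\epsilon)}\rho\le2^{d/2}. \tag{6}$$

### A.2 Proof of Lemma 3.1 (Lipschitz bound)

Let $\epsilon\psi''+G\psi'=0$ with $\psi(0)=0$ and $\psi(r)=1$. Then $\psi$ is increasing and concave, and $\psi'(0)\le M_0:=G/\epsilon+1/r$. The function $\psi(\varphi)$ is $\mathcal L$-superharmonic on $\{0<\varphi<r\}$. Optional stopping gives $q\le M_0\operatorname{dist}(\cdot,A)$ and $1-q\le M_0\operatorname{dist}(\cdot,B)$. Hence $|\nabla q|\le M_0$ on $\partial\Omega$.

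Apply the interior gradient estimate on balls of radius $\frac12\min(\operatorname{dist}(x,\partial\Omega),(1+|\nabla U(x)|)^{-1})$. With the preceding bounds, it shows that $|\nabla q|/(1+|\nabla U|)$ is bounded. By (6), the Bernstein function
$$P=\epsilon|\nabla q|^2+K(q-\tfrac12)^2$$
lies in $L^2(\rho)$. It satisfies $\mathcal LP\ge0$, because $\mathcal L|\nabla q|^2\ge-2K|\nabla q|^2$ and $\mathcal L(q-\frac12)^2=2\epsilon|\nabla q|^2$.

For $\lambda>\epsilon M_0^2+K/4$, the subharmonic function $g=(P-\lambda)_+$ vanishes near $\partial\Omega$. Caccioppoli's inequality gives $\int\chi^2|\nabla g|^2\rho\le4\int|\nabla\chi|^2g^2\rho$ for cutoffs $\chi\in C_c^\infty(\mathbb R^d)$. Letting $\chi\uparrow1$ shows that $g$ is constant, hence zero. □

### A.3 Proof of Theorem 3.1 (Path-space Poincaré inequality)

Let $g(x)=\mathbb E_{\mathbb Q^x}F$. By (2),
$$\mathcal J(F)=2\,\mathbb E\int_0^Ta(\omega_t)(F-g(\omega_t))^2dt,\qquad \mathbb E[\ell(F-k)^2]=\frac{\mathcal J(F)}2+\frac1\nu\int(g-k)^2a^2\rho. \tag{7}$$

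The number $(1-q(x))q(y)+(1-q(y))q(x)$ is a convex combination of $q(x)$ and $1-q(x)$. It is therefore at least $a(x)$, and by symmetry at least $a(y)$. Hence
$$a(x)a(y)\le\min(a(x),a(y))\big[(1-q(x))q(y)+(1-q(y))q(x)\big].$$
The symmetry of $\rho(x)p_t(x,dy)\,dx$ and (3) now give
$$\iint\rho\,p_t\,a(x)a(y)(g(x)-g(y))^2\le2\nu\,\mathbb E\int_0^{(T-t)_+}\min\big(a(\omega_r),a(\omega_{r+t})\big)\big(g(\omega_r)-g(\omega_{r+t})\big)^2dr .$$
Bound the last square by $2(g(\omega_r)-F)^2+2(F-g(\omega_{r+t}))^2$. By (7), the right side is at most $4\nu\mathcal J(F)$.

Take $t=1/(\pi^2\Lambda)$, and choose $k$ so that $(g-k)s\perp s$. The spectral theorem, (5) and $s\le4a$ give
$$(1-e^{-\kappa t})\int(g-k)^2s^2\rho\le32e\,\nu\mathcal J(F).$$
Insert this in (7), using $a\le s/\pi$ and $(1-e^{-x})^{-1}\le1+1/x$. The resulting constant is $\frac12+\frac{32e}{\pi^2}(1+\pi^2\Lambda/\kappa)\le10+87\Lambda/\kappa$. □

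### A.4 Proof of Theorem 3.2 (Two gaps)

Let $\Pi$ be the orthogonal projection onto $\nabla H_0^1$, which is closed because $\delta>0$. We have the orthogonal decomposition $\mathcal G=\nabla H^1_0\oplus\mathbb R\nabla q$.

Fix $f\in C_c^\infty(\Omega)$, and put $u=fs$ and $u_k=u-ks$. The key object is the Wronskian of $u_k$ with the second solution $\bar s$:
$$Y_k=\bar s\nabla u_k-u_k\nabla\bar s=\pi(f-k)\nabla q+s\bar s\nabla f. \tag{8}$$

**1. The Wronskian controls the variance.** From (8), $\nabla u_k=\bar s\,Y_k+s\,(s^2\nabla f)$. Since $s^2+\bar s^2=1$, this gives $|\nabla u_k|^2\le|Y_k|^2+s^4|\nabla f|^2$. The Dirichlet gap yields
$$\delta\|u_k\|^2\le\epsilon\|Y_k\|^2+\mathfrak h(u). \tag{9}$$

**2. Its gradient part is small.** Let $g\in C_c^\infty(\Omega)$. Testing the equation for $\bar s$ against $ug$ gives $\int\nabla\bar s\cdot\nabla(ug)\rho=\pi^2\int|\nabla q|^2\bar s\,ug\,\rho$. Therefore
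$$\epsilon\langle Y_k,\nabla g\rangle=\epsilon\langle Y_0,\nabla g\rangle=\mathfrak h(u,\bar sg).$$
By Cauchy–Schwarz for the nonnegative form $\mathfrak h$, and by (4), this is at most $\mathfrak h(u)^{1/2}\sqrt\epsilon\,\|\nabla g\|$. Thus
$$\epsilon\|\Pi Y_k\|^2\le\mathfrak h(u). \tag{10}$$

**3. Its curl is small.** Let $w=u\nabla\bar s\in C_c^\infty(\Omega;\mathbb R^d)$. Then $Y_k=\nabla(\bar su)-2w-\pi k\nabla q$. Since $ds\wedge d\bar s=0$, we have $dw=s\,df\wedge d\bar s$. Hence
$$(1-\Pi)Y_k=-2(1-\Pi)w-\pi k\nabla q,\qquad \epsilon^2\|dw\|^2\le\pi^2\Lambda\,\mathfrak h(u). \tag{11}$$
For the best choice of $k$,
$$\epsilon\|(1-\Pi)Y_k\|^2=4\epsilon\operatorname{dist}(w,\mathcal G)^2\le\frac{4\pi^2\Lambda}\gamma\,\mathfrak h(u).$$
With (9) and (10), we obtain $\delta\|u_k\|^2\le(2+4\pi^2\Lambda/\gamma)\mathfrak h(u)$. □

### A.5 Proof of Theorem 3.3 (Mixing time)

**1. Reversibility.** Let $\mathsf P$ be the kernel of Stage 2, and set
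$$J=\frac2\nu\int a^2\rho\,(\mathbb Q^x\otimes\mathbb Q^x)\,dx .$$
By (2), the stationary flux of accepted moves is $J(d\omega,d\omega')/\max(T,T')$. This is symmetric, so $\mathsf P$ is reversible for $\mathbb Q$. Moreover $\mathsf P\ge0$ on $L^2(\mathbb Q)$, because a shot fails with probability at least $\frac12$.

Write $\mathcal E(F)=\mathbb E[F(1-\mathsf P)F]$. Each marginal of $J$ is $2\ell\,\mathbb Q$, and $\mathcal J(F)=\frac12\int(F(\omega)-F(\omega'))^2dJ$.

**2. A weak Poincaré inequality.** Let $0\le F\le1$ and $\theta\ge1$. Put $z=1/(350\Lambda\theta)$ and $T_0=2\theta/\delta$. Lemma A.1 gives
$$\operatorname{Var}F\le z^{-1}\inf_k\mathbb E[\ell(F-k)^2]+4e^{-\theta},$$
$$\mathcal J(F)\le T_0\mathcal E(F)+2\mathbb E[\ell;T>T_0]\le T_0\mathcal E(F)+e^{-\theta}/\nu .$$
By Theorem 3.1, $\operatorname{Var}F\le R_\theta\mathcal E(F)+r_\theta$, where
$$R_\theta=C\theta^2\frac\Lambda\delta\Big(1+\frac\Lambda\kappa\Big)\ge1,\qquad r_\theta=C\theta\Big(1+\frac\Lambda\nu\Big)\Big(1+\frac\Lambda\kappa\Big)e^{-\theta}.$$
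Positivity of $\mathsf P$ gives $\operatorname{Var}\mathsf PF\le\operatorname{Var}F-\mathcal E(F)$. Iterating, $\operatorname{Var}\mathsf P^NF\le e^{-N/R_\theta}+r_\theta$.

Suppose the initial density is at most $e^{\Theta'}$, where
$$\Theta'\ge\log\big(2+\Lambda/\kappa+\Lambda/\nu\big)+\log(10/\eta).$$
Apply the variance bound to $e^{-\Theta'}$ times that density, with $\theta=C\Theta'$. The total variation distance to $\mathbb Q$ is then at most $\eta/10$ once
$$N\ge C\,\Theta'^3\,\frac\Lambda\delta\Big(1+\frac\Lambda\kappa\Big). \tag{12}$$

**3. The first reactive path.** The committor is $L_q$-Lipschitz, with $L_q=\sqrt{\Lambda/\epsilon}$, and it equals $\frac12$ somewhere on the curve. So $q(y_S)\in[\frac38,\frac58]$ with probability at least $1/(4L_qD)$. Independently, $|\sigma\xi|\le1/(8L_q)$ with probability at least $\frac12$. On both events $2a\ge\frac38$.

Each shot of Stage 1 thus succeeds with probability $p_*\ge1/(22L_qD)$, and Stage 1 fails with probability at most $\eta/10$. Also $\int a\rho\ge e^{-E_0}p_*/2$. Lemma A.1 then gives $\log(\Lambda/\nu)\le C\Theta$.

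By (2), the first reactive path has law
$$\frac2{p_*}\int pa\,\mathbb Q^x\,dx\ \le\ \frac{2e^{E_0}\nu}{p_*}\,T\,\mathbb Q .$$
By Lemma A.1, the part of this law with $T>C\Theta/\delta$ has mass at most $\eta/10$. The rest has density at most $e^{C\Theta}$. Now (12) proves (i).

**4. Discretization.** There are at most $n=2(N_0+N)$ trajectories, and $\log n\le C\Theta$. Discard the exceptional event of step 3. By invariance of $\mathbb Q$, the current path has sub-probability law at most $e^{C\Theta}\mathbb Q$ at every step.

By Lemma A.1 and $T\ge4\ell$, the event $T<1/(C\Lambda\Theta)$ has probability at most $\eta/(10n)$ at each step. Off this event, (2) shows that the shooting point has law at most $e^{C\Theta}\rho$. The same bound holds in Stage 1, and it is preserved by the unstopped diffusion.

Consequently, a trajectory lasts longer than $T_1=C\Theta/\delta$ with probability at most $e^{C\Theta-\delta T_1}\le\eta/(10n)$. Also, by (6), the mean of $|\nabla U(X_t)|^2$ is at most $CK\epsilon\Theta$. For a step $\Delta\le1/\Lambda$, the mean squared displacement within one step is therefore at most $C\epsilon\Theta\Delta$.

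By Girsanov's theorem, the mean KL divergence from the exact trajectory to the interpolated Euler trajectory on $[0,T_1]$ is at most $C\Lambda^2\Theta T_1\Delta$. Take $\Delta=\eta^2/(Cn^2\Lambda^2\Theta T_1)$, and abort if a trajectory exceeds $T_1$. Pinsker's inequality lets us couple the two algorithms, one trajectory at a time, with total failure probability at most $\eta$. The cost is $n\lceil T_1/\Delta\rceil$, which proves (ii). □

To obtain (1), combine $\mathcal Z\le e^{U_-/\epsilon}(2\pi\epsilon/\alpha)^{d/2}$ with $U(x)\le KR^2+K|x-y_S|^2$ and $1/(2\sigma^2)\ge K/\epsilon$.

### A.6 Proofs of Propositions 3.1 and 3.2 (Gap estimates)

Define the Witten form
$$\mathcal W(Z)=\epsilon\|dZ\|^2+\epsilon\|\rho^{-1}\operatorname{div}(\rho Z)\|^2 .$$
Call $Z\in L^2(\rho)$ *admissible* if it is locally $H^1$ up to the boundary, is normal on $\partial\Omega$, and has $\mathcal W(Z)<\infty$. We prove the inequalities below for smooth normal fields of bounded support. They extend to admissible fields by cutoff and approximation.

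For $w\in C_c^\infty(\Omega;\mathbb R^d)$, elliptic regularity makes $\Pi w$ the gradient of a smooth function vanishing on $\partial\Omega$. Hence, for every $k$,
$$Z=(1-\Pi)w-k\nabla q\ \text{ is admissible, and }\ \mathcal W(Z)=\epsilon\|dw\|^2. \tag{13}$$

**Proof of Proposition 3.1.** First take $\rho=\rho_0$ and $\Psi=\mathrm{id}$. For $f\in C_c^\infty(\Omega)$ and $v=f\sqrt\rho$,
$$\epsilon\|\partial_1f\|^2=\int\epsilon\Big(\partial_1v-\frac{V_1'v}{2\epsilon}\Big)^2-V_1''v^2\ \ge\ \alpha\|f\|^2 .$$
So $\delta\ge\alpha$.

Write a normal field as $Z=(Z_1,Z')$, so that $Z'=0$ on $\partial\Omega$. The mixed terms in the curl and divergence parts of $\mathcal W$ cancel after integration by parts in $x_1$ and $x'$. Bochner's formula in $x'$ leaves
$$\mathcal W(Z)=\int\Big[\epsilon|\nabla'Z_1|^2+\epsilon\big(\partial_1Z_1-V_1'Z_1/\epsilon\big)^2+\epsilon|\nabla Z'|^2+Z'\cdot\nabla^2V_2\,Z'\Big]\rho .$$
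Let $\bar Z_1(x_1)$ be the conditional mean of $Z_1$ given $x_1$. The Poincaré inequality for strongly log-concave measures gives
$$\mathcal W(Z)\ge\alpha\|Z_1-\bar Z_1\|^2+\alpha\|Z'\|^2 .$$
If $Z=(1-\Pi)w$, orthogonality to the gradients of test functions of $x_1$ shows that $\bar Z_1e^{-V_1/\epsilon}$ is constant. Thus $(\bar Z_1,0)$ is a multiple of $\nabla q$, and (13) gives $\gamma\ge\alpha$.

In general, pullback by $\Psi$ commutes with $d$ and preserves $H^1_0$ and $\mathcal G$. It distorts the squared pointwise norms of one-forms and two-forms by at most $L^2$ and $L^4$. Changing the density costs a factor $b$ on each side of each inequality. □

**Proof of Proposition 3.2.** Constants may now depend on $\alpha,r,K$. On collars of width $\min(r,\alpha/2K)$ around $A$ and $B$, we have $\mathcal L\varphi\le\epsilon d/r-\alpha/2\le0$. Lemma 3.1 gives $\Lambda\le C_0$.

For $v=Z\sqrt\rho$, integration by parts gives
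$$\mathcal W(Z)=\int_\Omega\epsilon|\nabla v|^2+\Big(\frac{|\nabla U|^2}{4\epsilon}-\frac{\Delta U}2\Big)|v|^2+v\cdot\nabla^2U\,v\ +\int_{\partial\Omega}\Big(\frac{\partial_{\rm rad}U}2-\frac{\epsilon(d-1)}r\Big)|v|^2 .$$
The boundary term is nonnegative. For $f\in C_c^\infty(\Omega)$ and $v=f\sqrt\rho$, the same formula gives $\epsilon\|\nabla f\|^2$, without the last two terms.

Let $r_\epsilon=C_1\sqrt{\epsilon d}$. Choose a partition $\chi_0^2+\sum_{z\in\mathcal C}\chi_z^2=1$, with $\chi_z=1$ within distance $r_\epsilon$ of $z$ and $\chi_z=0$ beyond $2r_\epsilon$. Splitting $v$ into the pieces $\chi v$ costs the potential $\epsilon\sum|\nabla\chi|^2\le C/C_1^2$. This is at most $\alpha/4$ for large $C_1$.

For large $C_1$ we also have
$$\Gamma:=\chi_0^2\Big(\frac{|\nabla U|^2}{4\epsilon}-(K+\alpha)d\Big)\ge0 .$$
The outer piece then contributes at least $\int(\alpha\chi_0^2+\Gamma)|v|^2$.

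Near $z$, replace $U$ by its quadratic Taylor polynomial. The potential changes by at most $C(r_\epsilon^3/\epsilon+dr_\epsilon)\le CC_1^3\sqrt{\epsilon d^3}$, which is at most $\alpha/4$ for small $c_0$.

If the Hessian eigenvalues at $z$ are $\lambda_i$, the scalar harmonic oscillator has eigenvalues
$$\sum_i\big(n_i|\lambda_i|+\max(-\lambda_i,0)\big),\qquad n_i\in\{0,1,\dots\}.$$
All of these are at least $\alpha$. On the $l$-th component of a vector field, $\lambda_l$ is added. The resulting eigenvalues are still at least $\alpha$, except for one simple zero eigenvalue when $z$ has index one.

Summing the pieces gives
$$\epsilon\|\nabla f\|^2\ge\frac\alpha2\|f\|^2+\int\Gamma f^2\rho\qquad(f\in H^1_0), \tag{14}$$
$$\mathcal W(Z)\ge\frac\alpha2\|Z\|^2+\int\Gamma|Z|^2\rho-\alpha\sum_{j=1}^m\langle Z,e_j\rangle^2. \tag{15}$$
Here $e_j$ is the cut-off zero mode at the index-one saddle $z_j$. It satisfies $\|e_j\|\le1$ and is supported in $\mathcal N_j=\{|x-z_j|\le2r_\epsilon\}$.

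Inequality (14) gives $\delta\ge\alpha/2$. If $m=1$, applying (15) to $\nabla q$ shows that $\langle\nabla q,e_1\rangle\ne0$. We may therefore choose $k$ in (13) so that $Z\perp e_1$. Then $\epsilon\|dw\|^2\ge\frac\alpha2\|Z\|^2\ge\frac\alpha2\operatorname{dist}(w,\mathcal G)^2$. □

### A.7 Proof of Theorem 3.4 (Arrhenius law)

Constants may now depend on the landscape. We write $X\lesssim X'$ for $X\le e^{o(1)/\epsilon}X'$ as $\epsilon\to0$. Define
$$\Phi(x)=\min_j\big(U_j+\mathsf d(x,z_j)\big)=U(x)+2\min_jV_\Omega(x,z_j).$$
The first two steps show that $\Phi$ is the effective potential of the weight $s^2\rho$.

**1. Lower bound on the weight.** We use the Freidlin–Wentzell (1984) lower bound. The probability of staying in a fixed-width tube around a path of action $S$ is $\gtrsim e^{-S/\epsilon}$, uniformly over paths of bounded action and duration that start in a compact set.

From $x\in\Omega$, one can reach $z_j$ inside $\Omega$ with action arbitrarily close to $V_\Omega(x,z_j)$. Since $z_j$ is a channel, one can continue into the interior of either state, avoiding the other, at arbitrarily small extra cost. Nearby starting points can be joined at small cost. Hence $\min(q,1-q)\gtrsim e^{-\min_jV_\Omega(\cdot,z_j)/\epsilon}$, and
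$$\mathcal Z\,s^2\rho\gtrsim e^{-\Phi/\epsilon}\quad\text{uniformly on compact subsets of }\Omega. \tag{16}$$
In particular, Lemma A.1 gives $\nu\ge e^{-C/\epsilon}$.

**2. Upper bound on the weight.** We claim that, for each fixed $E$,
$$\mathcal Z\int_{\{\Phi\ge E\}}s^2\rho\lesssim e^{-E/\epsilon}. \tag{17}$$
For small $\theta>0$, let $\mathsf d_\theta$ be the distance in $\Omega$ with length element $(1-\theta)|\nabla U|\mathbf 1\{\operatorname{dist}(\cdot,\mathcal C)>\theta\}$. Shortcut a curve between its first and last visits to each ball of radius $\theta$ around $\mathcal C$. This shows that $(1-\theta)\mathsf d-C\theta^2\le\mathsf d_\theta\le\mathsf d$.

Put
$$\psi=\min\Big(E,\ \min_j\big(U_j+\mathsf d_\theta(\cdot,z_j)\big)\Big),\qquad \zeta=e^{\psi/2\epsilon}.$$
The function $\psi$ is Lipschitz and constant outside a bounded set. It tends uniformly to $\min(E,\Phi)$ as $\theta\to0$. For fixed $\theta$ and small $\epsilon$, we have $\epsilon|\nabla\zeta|^2\le\Gamma\zeta^2$ almost everywhere, and $\psi\le U_j$ on $\mathcal N_j$.

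Since $\mathcal Lq=0$, Lagrange's identity gives $\mathcal W(\zeta\nabla q)=\epsilon\int|\nabla\zeta|^2|\nabla q|^2\rho$. So (15) yields
$$\epsilon\|\zeta\nabla q\|^2\le2\Lambda\sum_j\int_{\mathcal N_j}\zeta^2\rho\lesssim1/\mathcal Z .$$
Next, (4) and (14) applied to $\zeta s$ give $\frac\alpha2\|\zeta s\|^2\le\pi^2\epsilon\|\zeta\nabla q\|^2$. Letting $\theta\to0$ proves (17).

**3. Upper bound on the mixing time.** Use the notation of Section A.4, with $k$ arbitrary, and let $Z=(1-\Pi)Y_k$. By (11) and (13), $\epsilon\mathcal W(Z)\le C\mathfrak h(u)$. By (8) and (10),
$$\epsilon\langle Z,e_j\rangle^2\le C\mathfrak h(u)+C\int_{\mathcal N_j}(f-k)^2\rho .$$
Combining these with (15), (9) and (10),
$$\int(f-k)^2s^2\rho\le C\mathfrak h(u)+C\sum_j\int_{\mathcal N_j}(f-k)^2\rho. \tag{18}$$

Fix $\theta>0$. Along a curve from $z_i$ to $z_{i'}$ whose $\mathsf d$-length is within $\theta$ of optimal,
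$$\Phi(x)\le\tfrac12\big(U_i+\mathsf d(x,z_i)+U_{i'}+\mathsf d(x,z_{i'})\big)\le E_{ii'}+\theta/2 .$$
Concatenate such curves along an optimal chain from $j$ to $1$, and thicken the result. This gives a bounded, connected, smooth open set $O_j$ with closure in $\Omega$. It contains $z_j$ and $z_1$, and $\Phi\le U_j+c_*+\theta$ on it.

Let $k$ be the Lebesgue mean of $f$ on a fixed ball around $z_1$ contained in every $O_j$. The unweighted Poincaré inequality on $O_j$ and (16) give
$$\int_{\mathcal N_j}(f-k)^2\rho\lesssim\frac{e^{-U_j/\epsilon}}{\mathcal Z}\int_{O_j}|\nabla f|^2dx\lesssim e^{(c_*+\theta)/\epsilon}\,\mathfrak h(u),$$
uniformly in $f$. By (18), $1/\kappa\lesssim e^{c_*/\epsilon}$. Now (12), with $\Theta'=O(1/\epsilon)$, gives $N_M\lesssim e^{c_*/\epsilon}$. This completes the proof when $c_*=0$.

**4. A bottleneck in configuration space.** Suppose $c_*>0$. Let $j_*$ attain the maximum defining $c_*$, and put $E_*=U_{j_*}+c_*$. Let $I$ consist of $j_*$ and the indices joined to it by chains whose edges all satisfy $E_{ii'}<E_*$. Then $1\notin I$, and $E_{ij}\ge E_*$ whenever $i\in I$ and $j\notin I$.

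Define $\Phi_I$ and $\Phi_{I^c}$ like $\Phi$, with the minimum restricted to these index sets. The triangle inequality gives $\Phi_I+\Phi_{I^c}\ge2E_*$. For $0<\theta<c_*$, set
$$f=\min\big(1,(E_*-\Phi_I)_+/\theta\big).$$
This function is Lipschitz. It equals $1$ near $z_{j_*}$ and $0$ near $z_1$. Wherever $0<f<1$, we have $\Phi\ge E_*-\theta$.

Put $\mu=e^{-U_{j_*}/\epsilon}/(\mathcal Z\nu)$ and $\beta=\mu e^{-(c_*-\theta)/\epsilon}$. Both are at least $e^{-C/\epsilon}$, with $C$ independent of $\theta$. By (16) and (17),
$$\frac1\nu\int fa^2\rho\gtrsim\mu,\qquad \frac1\nu\int(1-f)a^2\rho\gtrsim\mu,\qquad \frac1\nu\Big(\mathfrak h(fs)+\int f(1-f)a^2\rho\Big)\lesssim\beta. \tag{19}$$

**5. Lifting the bottleneck to paths.** Define
$$F(\omega)=\frac1\ell\int_0^Ta(\omega_t)f(\omega_t)\,dt\in[0,1],\qquad v(\omega)=\int_0^Ta(\omega_t)(f(\omega_t)-F)^2dt\le T .$$
Then $\ell v=\iint_{r<r'}a(\omega_r)a(\omega_{r'})(f(\omega_r)-f(\omega_{r'}))^2\,dr\,dr'$. Using (3), $a\le s$, $p_t\le k_t$ and (5),
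$$\mathbb E[\ell v]\le\frac1\nu\int_0^\infty\min\big(2t\,\mathfrak h(fs),\,e^{-\delta t}\big)\,dt\lesssim\beta .$$
For the last bound, split the integral at $t=M'/\epsilon$, with $M'$ a large constant.

Let $\mathcal B=\{\ell<\epsilon/M'\}\cup\{T>M'/\epsilon\}$. By Lemma A.1, $\mathbb E[1+T;\mathcal B]\le\beta$ for large $M'$. Off $\mathcal B$, both $\ell$ and $T$ lie in $[\epsilon/M',M'/\epsilon]$. Hence $\mathbb Ev\lesssim\beta$.

The conditional mean minimizes squared error, so (2) gives $\mathcal J(F)\le2\mathbb Ev$. Therefore
$$\mathcal E(F)\le\frac{M'}\epsilon\mathcal J(F)+\mathbb Q(\mathcal B)\lesssim\beta .$$
We also have $\ell F(1-F)=v+\int_0^T[af(1-f)](\omega_t)\,dt$. With (2) and (19), it follows that
$$\mathbb E[F(1-F)]\lesssim\beta,\qquad \mathbb EF\gtrsim\mu,\qquad \mathbb E[1-F]\gtrsim\mu .$$

Replacing $F$ by $1-F$ if necessary, assume $\mathbb EF\le\frac12$. Start the chain from the density $F/\mathbb EF$. This is at most $e^{M/\epsilon}$ once $M$ exceeds a constant independent of $\theta$. After $N$ steps, the mean of $F$ is
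$$\frac{\mathbb E[F\,\mathsf P^NF]}{\mathbb EF}\ge1-\frac{\mathbb E[F(1-F)]+N\mathcal E(F)}{\mathbb EF}.$$
Mixing requires this mean to be at most $\frac34$. So $N_M\gtrsim\mu/\beta=e^{(c_*-\theta)/\epsilon}$, and $\theta$ is arbitrary. □

### A.8 Proof of Proposition 4.1 (Fixed horizons)

In the derivation of (2), the strong Markov property shows that each half continues as a fresh copy of $X$ after it reaches $A\cup B$. The extended trajectory is therefore the stationary process seen from the start of a typical reactive segment.

By Campbell's formula, placing that start uniformly in $[0,\mathsf T]$ gives a law with density $n/(\nu\mathsf T)$ relative to the stationary process. On $\{X_0\in A,X_{\mathsf T}\in B\}$, we have $n\ge1$, and $n$ is determined by the trajectory on $[0,\mathsf T]$. Multiplying the density by the acceptance probability leaves $\mathbf 1\{X_0\in A,X_{\mathsf T}\in B\}/(\nu\mathsf T)$, which proves both claims. □
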